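# The direction of bias when causal validity fails in continuous-time survival and event-history analyses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A re-weighted survival analysis is biased when unmeasured processes drive both the outcome and censoring (or treatment). It is tempting to conclude that, if every hidden cause raises every intensity, the analysis under-estimates risk. We determine when this is true in local independence models with any finite number of hidden counting processes, feedback, and arbitrary dependence on the past. It is true at all times if the hidden causes have no positive additive interaction, and a single such interaction can reverse the bias. We find the sharp bounds on the interventional risk with and without the restriction on interactions. With it, the lower bound is the Kaplan–Meier limit; without it, the lower bound is the largest landmark cumulative incidence. For analyses that adjust for measured covariate processes, a complete graphical criterion separates three cases: no bias, bias of known sign, and bias of either sign. The main tool is a path-space version of a correlation inequality of Liggett.

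## 1. Introduction

Many questions in survival analysis concern the risk of an outcome had another event, such as drop-out or the start of treatment, been prevented. Røysland, Ryalen, Nygård and Didelez (2025) formalise such questions by giving causal semantics to local independence graphs (Didelez, 2008). They show that causal validity survives marginalisation over *eliminable* processes, so that re-weighting identifies the interventional risk.

Their Section 3.3 illustrates what happens otherwise. One hidden binary condition raises the intensities of both treatment and organ failure. The untreated are then a low-risk selection, and the analysis under-estimates the risk under no treatment. We ask how far this reasoning extends: **when the hidden processes are not eliminable, does causal validity fail in a predictable direction?** If so, a biased analysis still provides a bound.

For a treatment given at one time, monotonicity conditions yield sign rules on causal DAGs (VanderWeele, 2008; VanderWeele and Robins, 2010). A survival analysis, however, conditions at every instant on the absence of the outcome. Conditioning on a common effect can make its causes negatively dependent (Wellman and Henrion, 1993; VanderWeele and Robins, 2009), and selection of survivors can reverse comparisons of hazards (Vaupel and Yashin, 1985; Aalen et al., 2015). Work on dependent censoring typically assumes nothing (Peterson, 1976), bounds the hazard ratio between censored and uncensored individuals directly (Slud and Rubinstein, 1983), or assumes a copula (Rivest and Wells, 2001). We seek conditions on the intensities and the graph instead.

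The closest mathematical results concern particle systems. Monotone dynamics produce positive correlations (Harris, 1977; Kwieciński and Szekli, 1996). For the contact process, these persist after conditioning on the absence of infection (van den Berg et al., 2006). Liggett (2006, Theorem 1.13) identified increasing, submodular birth rates as the relevant condition for Markov systems of finitely many binary components. Both that condition and the plan of our proof of Theorem 1 are due to him.

We extend his inequality to whole histories of non-Markov counting processes and deduce a sign rule (Theorems 1 and 2). Our main contributions are then the sharp bounds of Theorem 3 and the complete graphical criterion of Theorem 4, which to our knowledge have no counterpart in the literature.

Section 2 introduces the assumptions and shows that monotonicity is not enough. Sections 3 to 5 give the sign rule, the bounds and the graphical criterion, and Section 6 illustrates them with cervical cancer screening. Proofs are in the appendices.

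## Set-Up and Notation

Time runs over $[0,T]$. A finite local independence graph $G$ has the following nodes:

- the process $N^x$ to be prevented (censoring or treatment) and the outcome $N^y$, each jumping at most once;
- a set $\mathcal L$ of measured covariate counting processes;
- a set $\mathcal U$ of hidden counting processes and hidden, mutually independent, real baseline variables $Z_1,\dots,Z_p$.

Measured baseline variables are handled by working within their strata. An individual is *at risk* until $N^x$ or $N^y$ jumps. Only intensities while at risk will matter, so we delete all edges out of $x$ and $y$.

A hidden history is a pair $\xi=(z,\eta)$. Here $z$ lies in the product of the ranges of the $Z_i$, and $\eta$ is a finite set of pairs (jump time, hidden process). We order $z$ coordinatewise and $\eta$ by inclusion, so that
$$\xi\vee\xi'=(z\vee z',\eta\cup\eta'),\qquad \xi\wedge\xi'=(z\wedge z',\eta\cap\eta').$$
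A covariate history is denoted by $\ell$.

While the individual is at risk, $N^x$ has intensity $a_t(\xi,\ell)$, $N^y$ has intensity $d_t(\xi,\ell)$, and any other process $v$ has intensity $\lambda^v_t(\xi,\ell)$. These functions are bounded and measurable. Each depends only on the history before $t$ of its node and that node's parents. Together with the law of $Z$ they form a *system* on $G$, with law $P$. We assume causal validity of the full system with respect to preventing $N^x$: the interventional law $\tilde P$ arises by setting $a=0$.

Put $A_t=\int_0^ta_s\,ds$ and $D_t=\int_0^td_s\,ds$. As a computing device, let $Q$ be the law of $(\xi,\ell)$ when $a=d=0$, and write $Q[\cdot]$ for its expectation. For a bounded function $g$ of $(\xi,\ell)$ up to time $t$, the product form of the likelihood gives
$$E_P[g;\text{ at risk at }t]=Q[g\,e^{-A_t-D_t}],\qquad E_{\tilde P}[g;\,N^y_t=0]=Q[g\,e^{-D_t}].$$
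The observable hazard of the outcome is therefore
$$\bar d_t=\frac{Q[d_te^{-A_t-D_t}\mid\mathcal F^{\mathcal L}_{t-}]}{Q[e^{-A_t-D_t}\mid\mathcal F^{\mathcal L}_{t-}]}.\tag{1}$$
Define $\bar a_t$ in the same way, and put $\bar A_t=\int_0^t\bar a_s\,ds$.

An analyst who ignores $\mathcal U$ uses the weight $I(N^x_t=0)e^{\bar A_t}$ (Røysland et al., 2025, Proposition 1). The true risk and the re-weighted risk are
$$\tilde R(t)=1-Q[e^{-D_t}],\qquad R^w(t)=1-Q[e^{\bar A_t-A_t-D_t}].\tag{2}$$
When $\mathcal L=\emptyset$, $R^w(t)=1-\exp(-\int_0^t\bar d_s\,ds)$ is the limit of the Kaplan–Meier risk. In that case $\tilde R(t)=1-\exp(-\int_0^t\tilde d_s\,ds)$, where
$$\tilde d_t=Q[d_te^{-D_t}]\,/\,Q[e^{-D_t}].\tag{3}$$

## 2. Excitatory and Non-Synergistic Systems

### 2.1. Conditions on the intensities

Monotonicity is meant in the weak sense. A function $\varphi$ of the hidden history is *submodular* if
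$$\varphi(\xi\vee\xi')+\varphi(\xi\wedge\xi')\le\varphi(\xi)+\varphi(\xi')\quad\text{for all }\xi,\xi'.$$

**Definition 1.** A system is *excitatory* if, for every $t$ and $\ell$, the functions $a_t$, $d_t$ and $\lambda^u_t$ ($u$ hidden) are increasing in $\xi$. It is *non-synergistic* if it is excitatory and, in addition, $d_t$ and these $\lambda^u_t$ are submodular in $\xi$.

In words, the excess hazard from two hidden causes together is at most the sum of their separate excesses. Interactions in $a$ are unrestricted, as are the covariates' intensities and effects.

**Remark 1.** The increasing submodular functions include additive functions with non-negative coefficients, and indicators that at least one of several events has occurred. The class is closed under sums and under increasing concave transformations.

A hidden event that happens only once is represented by letting all intensities read only the first jump of its process. An increasing submodular function of the negated first-jump times is increasing and submodular in $\eta$. This is because the negated times of a union are the coordinatewise maximum, and those of an intersection are at most the minimum.

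### 2.2. Example how the expected direction can fail

Let $Z_1,Z_2$ be independent fair bits, let $\mathcal L=\emptyset$, and take
$$a_t=Z_1,\qquad d_t=Z_2(1+Z_1).$$
The only confounder is $Z_1$, which causes drop-out and doubles the outcome hazard. The susceptibility $Z_2$ has no child except $y$.

The true risk is below $1/2$ at all times. With $v=e^{-t}$, equation (1) gives $\bar d_t=(v+2v^3)/(1+2v+v^3)$. Hence
$$\int_0^\infty\bar d_t\,dt=\int_0^1\frac{1+2v^2}{1+2v+v^3}\,dv\ \ge\int_0^1\frac{1+2v^2}{(1+v)^2}\,dv=\tfrac72-4\log2>\log 2.$$
So $R^w(t)>1/2>\tilde R(t)$ for all large $t$. The high-risk group drops out, and yet the risk is *over*-estimated. The reason is that survivors with $Z_1=1$ are increasingly likely to be non-susceptible.

## 3. The Direction of Bias under Marginalisation

In this section and the next, $\mathcal L=\emptyset$. A law on hidden histories is *associated* if any two bounded increasing functions have non-negative covariance.

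**Theorem 1.**

(a) *For an excitatory system, $Q$ is associated.*

(b) *Suppose the hidden intensities are increasing and submodular. Let $\Phi\ge0$ be a measurable, increasing, submodular function of the whole hidden history. Then the law proportional to $e^{-\Phi}\,dQ$ is associated.*

Part (a) is essentially known (Harris, 1977; Kwieciński and Szekli, 1996). Part (b), with $\Phi=D_t$, says that the hidden history of a non-synergistic system remains associated among the survivors under $\tilde P$. This rules out the mechanism of Section 2.2.

**Theorem 2.** *In a non-synergistic system, $\bar d_t\le\tilde d_t$ for all $t$. Consequently $R^w(t)\le\tilde R(t)$, and $\{1-R^w(t)\}/\{1-\tilde R(t)\}$ is increasing in $t$.*

**Remark 2.** In Theorem 2, boundedness can be relaxed to a bound $c(1+|z|+|\eta|)$ on all intensities, with $E|Z|<\infty$. This covers additive gamma frailties and linear Hawkes networks with bounded non-negative kernels.

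No positive interaction is weak enough to be allowed in general.

**Proposition 1.** *Let $\varphi:\{0,1\}^2\to[0,\infty)$ be increasing and not submodular. For a suitable $T$ there is an excitatory system with $R^w(T)>\tilde R(T)$ in which one intensity equals $\varphi(Z_1,Z_2)$ on one time interval, and all intensities are otherwise submodular. The exceptional intensity can be that of the outcome or that of a hidden process.*

Theorem 2 shows that errors made at different times cannot cancel, which gives simple conditions for causal validity itself.

**Corollary 1.** *Consider a non-synergistic system.*

(a) *If $R^w(T)=\tilde R(T)$, then $\bar d=\tilde d$ almost everywhere. That is, the margin $(N^x,N^y)$ is causally valid with respect to preventing $N^x$.*

(b) *The same conclusion holds if $N^y$ is locally independent of $N^x$ in this margin and $\tilde R(T)\le P(N^y_T=1)$.*

(c) *If $Z_1$ is a binary exposure, then under $\tilde P$ the marginal hazard given $Z_1=1$ is never below that given $Z_1=0$.*

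Røysland et al. (2025, Supplement F) show by example that independent censoring does not imply causal validity. By (b), a non-synergistic example of this kind requires censoring that protects against the outcome. Part (c) excludes the crossing of hazards that multiplicative frailty can produce.

## 4. Sharp Bounds on the Interventional Risk

We now ask how much each assumption reveals. Let $f_x,f_y$ be the sub-densities of leaving the at-risk state through $N^x$ and $N^y$, and let $\pi(t)=1-\int_0^t(f_x+f_y)$. Without assumptions, the bounds on $\tilde R(T)$ are $\int_0^Tf_y$ and $1-\pi(T)$ (Peterson, 1976). Define
$$R^\flat=\max_{0\le s\le T}\ \frac{1}{\pi(s)}\int_s^Tf_y(t)\,dt .$$
This is the largest cumulative incidence of the outcome among those at risk at a landmark time $s$, with $N^x$ treated as a competing event.

**Theorem 3.** *Let $f_x,f_y$ be positive and continuously differentiable on $[0,T]$, with $\pi(T)>0$. Consider all systems, with any hidden nodes, that produce these sub-densities. The closure of the set of values of $\tilde R(T)$ is*

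(a) $[R^w(T),\,1-\pi(T)]$ *over the non-synergistic systems;*

(b) $[R^\flat,\,1-\pi(T)]$ *over the excitatory systems.*

*The bounds remain valid without positivity and differentiability of $f_x,f_y$.*

If the observable hazards are constant, the maximum defining $R^\flat$ is attained at $s=0$. Knowing that every hidden effect is excitatory then gives *no improvement at all* on Peterson's bounds. For example, with $\bar a=\bar d=T=1$, the interval is $[0.432,0.865]$ both without assumptions and for excitatory systems. For non-synergistic systems it is $[0.632,0.865]$.

## 5. A Graphical Criterion with Measured Covariates

We now allow covariate processes. For $v\in\mathcal L\cup\{x,y\}$, let $H(v)$ be the set of hidden nodes with a directed path to $v$ on which every node except $v$ is hidden. Write $v\leftrightarrow v'$ if $H(v)\cap H(v')\ne\emptyset$, where $v=v'$ is allowed. These are the bi-directed edges of the latent projection (Mogensen and Hansen, 2020).

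A *district* is a connected component of $\mathcal L\cup\{y\}$ under $\leftrightarrow$. This is a c-component in the sense of Tian and Pearl (2002), computed with $x$ left out.

**Definition 2.** A district is *relevant* if it contains $y$ or an ancestor of $y$. It is *exposed* if it is relevant and contains a node $v$ with $x\leftrightarrow v$.

**Theorem 4.** *Exactly one of the following cases applies to $G$. For the existence statements, assume that all hidden nodes are processes.*

(i) *No district is exposed. Then $R^w=\tilde R$ for every system on $G$.*

(ii) *The only exposed district is $\{y\}$. Then $R^w\le\tilde R$ for every non-synergistic system on $G$, with strict inequality at $T$ for some of them.*

(iii) *Some exposed district contains a covariate. Then each of $R^w(T)<\tilde R(T)$ and $R^w(T)>\tilde R(T)$ occurs for a non-synergistic system on $G$. This is so even if all intensities must be increasing and submodular in the joint history $(\xi,\ell)$.*

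*Among merely excitatory systems, both signs also occur in case (ii).*

Case (i) is the absence of confounding; the substance of the theorem is the division between (ii) and (iii). The criterion needs only reachability computations. Case (ii) allows cycles among the hidden processes, and covariates that affect hidden processes, treatment and outcome in any direction.

To illustrate (iii), let a single hidden process $U$ have edges to $x$, $y$ and a childless marker $l$. If the marker is ignored, case (ii) applies and the analysis gives a lower bound. If we adjust for it, the exposed district is $\{y,l\}$ and the analysis can overshoot. This contrasts with a static binary confounder, where under monotonicity adjustment for a non-differential proxy gives an answer between the crude and the true one (Ogburn and VanderWeele, 2012).

## 6. Application: Drop-Out in Cervical Cancer Screening

In the screening graph of Røysland et al. (2025, Section 7), latent disease and its progression affect the detection of a high-grade lesion. Subsequent testing affects detection but has no hidden parent. Consider a hypothetical study with this structure in which progression also causes drop-out. Within a stratum of the measured baseline variables, let $x$ be drop-out, $y$ detection, and $\mathcal L$ the testing process. The target is the risk of detection without drop-out, under the existing testing regime.

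Let $Z_1$ be the initial disease stage. Let hidden process $j$ have intensity $c_j(t)$ when the current stage is at least $j-1$, and zero otherwise. The current stage is the maximum of $Z_1$ and the indices of the processes that have jumped. As in Remark 1, every increasing function of the current stage is submodular.

Suppose that drop-out and detection intensities increase with the stage, with any dependence on the testing history. The system is then non-synergistic and the only exposed district is $\{y\}$. By Theorem 4(ii), the re-weighted incidence is a lower bound at all times, however strongly drop-out depends on the stage.

If progression also prompts testing, for instance through undocumented symptoms, testing joins the district of $y$. By Theorem 4(iii), applied with $Z_1$ constant, the graph and non-synergy alone no longer fix the sign.

## 7. Conclusions and Discussion

The argument that losing high-risk individuals makes a survival curve optimistic needs two qualifications. Hidden causes must not interact positively on the additive scale. Adjusted covariates must also lie outside the exposed districts. Proposition 1 and Theorem 4 show that neither qualification can be dropped, and Theorem 3 shows exactly what remains without the first.

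Non-synergy is a substantive assumption. It fails for a product of two frailties, and by Theorem 3(a) it is compatible with any smooth positive sub-densities, so it must be defended on subject-matter grounds. Our results concern population quantities, a first outcome event, and prevention of $N^x$. We have not treated recurrent outcomes or interventions that bring treatment forward. Both involve conditioning on events that did occur, which Theorem 1 does not cover.

## Appendix A. Proof of Theorem 1

We use the four functions theorem (Ahlswede and Daykin, 1978; Karlin and Rinott, 1980). Let $\nu$ be a product probability measure on a finite product of subsets of $\mathbb R$. Suppose bounded measurable $\varphi_1,\dots,\varphi_4\ge0$ satisfy
$$\varphi_1(\alpha)\varphi_2(\beta)\le\varphi_3(\alpha\vee\beta)\,\varphi_4(\alpha\wedge\beta)\quad\text{for all }\alpha,\beta.\tag{4}$$
Then $\nu[\varphi_1]\,\nu[\varphi_2]\le\nu[\varphi_3]\,\nu[\varphi_4]$.

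Inequalities of the next type are known (compare Georgii and Küneth, 1997); we include a short proof.

**Lemma 1.** *The same implication holds for functions of finite sets, when $\nu$ is the law of a Poisson process with finite atomless intensity measure.*

*Proof.* Let $\Pi_1,\dots,\Pi_m$ be independent with law $\nu$, and let $\Gamma$ be their union. Given $\Gamma$, the set $\Pi_1$ keeps each point independently with probability $1/m$. The four functions theorem therefore gives the desired inequality for the quantities $E[\varphi_j(\Pi_1)\mid\Gamma]$. By symmetry these equal $E[m^{-1}\sum_i\varphi_j(\Pi_i)\mid\Gamma]$, which converges in $L^2$ to $\nu[\varphi_j]$. ∎

Call a function $F$ *admissible* if it is measurable, decreasing, has values in $(0,1]$, and satisfies $F(\xi)F(\xi')\le F(\xi\vee\xi')F(\xi\wedge\xi')$. The function $e^{-\Phi}$ is admissible. We must show that
$$Q[Ff]\,Q[Fg]\le Q[Ffg]\,Q[F]\tag{5}$$
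for bounded increasing $f,g\ge0$. In (a), $F=1$; in (b), $F$ is any admissible function.

*Step 1 (freezing the history).* Let $t_k=kT/n$. Define a law $Q_n$ as follows. Draw $Z$ from its law. Given the history $\xi$ up to $t_{k-1}$, draw the jumps in $(t_{k-1},t_k]$ as a Poisson process whose intensity measure $\mu_\xi$ has density $(t,u)\mapsto\lambda^u_t(\xi)$.

Construct $Q$ and $Q_n$ by thinning the same Poisson process, of total rate $C$ say, with the same uniform marks. The results agree unless some interval contains two candidate points. Their total variation distance is thus at most $C^2T^2/(2n)$, and it suffices to prove (5) for $Q_n$.

*Step 2 (one interval).* Fix $k$. For a function $f$ of the history up to $t_k$, put $Kf(\xi)=E f(\xi\cup\Pi)$. Here $\Pi$ is Poisson with intensity $\mu_\xi$, and $\xi\cup\Pi$ adds its points to $\eta$. For admissible $F$ and bounded increasing $f,g\ge0$ we claim:

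1. $K(Ff)\,K(Fg)\le K(Ffg)\,KF$.
2. $K(Ff)/KF$ is increasing.
3. If the hidden intensities are submodular, $KF$ is admissible.

Claim 1 is Lemma 1 applied to $Ff,Fg,Ffg,F$, each evaluated at $\xi\cup\cdot\,$.

For Claim 2, let $\xi\le\xi'$, so that $\mu_\xi\le\mu_{\xi'}$. Relative to the Poisson law for $\mu_{\xi'}$, the Poisson law for $\mu_\xi$ has density proportional to
$$\rho(\alpha)=\prod_{e\in\alpha}\frac{d\mu_\xi}{d\mu_{\xi'}}(e).$$
The factors lie in $[0,1]$, so $\rho$ is decreasing. Take
$$\varphi_1=\rho\cdot(Ff)(\xi\cup\cdot),\quad\varphi_2=F(\xi'\cup\cdot),\quad\varphi_3=(Ff)(\xi'\cup\cdot),\quad\varphi_4=\rho\cdot F(\xi\cup\cdot).$$
These satisfy (4), because $F$ is admissible, $f$ is increasing and $\rho(\alpha)\le\rho(\alpha\cap\beta)$. Lemma 1 gives $K(Ff)(\xi)\,KF(\xi')\le K(Ff)(\xi')\,KF(\xi)$.

For Claim 3, note first that $KF$ is decreasing, since a Poisson process with larger intensity can be built by adding points. Given any $\xi,\xi'$, put
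$$\mu_0=\mu_{\xi\wedge\xi'},\qquad\mu_1=\mu_\xi-\mu_0,\qquad\mu_2=\mu_{\xi'}-\mu_0.$$
These measures are non-negative by monotonicity, and $\mu_{\xi\vee\xi'}\le\mu_0+\mu_1+\mu_2$ by submodularity. Let $\Pi_0,\Pi_1,\Pi_2$ be independent Poisson processes with intensities $\mu_0,\mu_1,\mu_2$. For fixed $\Pi_1,\Pi_2$, take
$$\varphi_1=F(\xi\cup\Pi_1\cup\cdot),\qquad\varphi_2=F(\xi'\cup\Pi_2\cup\cdot),$$
$$\varphi_3=F\{(\xi\vee\xi')\cup\Pi_1\cup\Pi_2\cup\cdot\},\qquad\varphi_4=F\{(\xi\wedge\xi')\cup\cdot\}.$$
These satisfy (4), because $F$ is admissible and $(\Pi_1\cup\alpha)\cap(\Pi_2\cup\beta)\supseteq\alpha\cap\beta$. Apply Lemma 1 with intensity $\mu_0$, and then average over the independent $\Pi_1,\Pi_2$. This gives
$$KF(\xi)\,KF(\xi')\le E\big[F\{(\xi\vee\xi')\cup\Pi_0\cup\Pi_1\cup\Pi_2\}\big]\,KF(\xi\wedge\xi').$$
The expectation is at most $KF(\xi\vee\xi')$, since $F$ is decreasing and $\mu_{\xi\vee\xi'}\le\mu_0+\mu_1+\mu_2$. This proves Claim 3.

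*Step 3 (induction).* We prove (5) under $Q_n$ for functions of the history up to $t_k$. For $k=0$ it is the four functions theorem for the law of $Z$. For $k\ge1$, put $f^*=K(Ff)/KF$ and $g^*=K(Fg)/KF$. By Claims 2 and 3, the induction hypothesis applies to $KF,f^*,g^*$. Together with Claim 1 it gives
$$Q_n[Ff]\,Q_n[Fg]=Q_n[KF\,f^*]\,Q_n[KF\,g^*]\le Q_n[KF\,f^*g^*]\,Q_n[KF]\le Q_n[Ffg]\,Q_n[F].$$
This proves (b). For (a), $K1=1$, so Claim 3 is not needed. ∎

## Appendix B. Proofs of the other results in Section 3

*Proof of Theorem 2.* The function $D_t$ is increasing and submodular. By Theorem 1(b), the increasing function $d_t$ and the decreasing function $e^{-A_t}$ have non-positive covariance under the law proportional to $e^{-D_t}dQ$. By (1) and (3), this says that $\bar d_t\le\tilde d_t$. Integrating gives the other statements. ∎

*Proof of Remark 2.* Under the growth bound, Gronwall's inequality gives $Q[|\eta|]<\infty$. Replace each intensity by its minimum with a constant $C$; this preserves non-synergy. Construct all these systems by thinning one Poisson random measure. By monotonicity, the truncated histories are contained in the original one. Histories and intensities agree with the original ones once $C\ge c(1+|z|+|\eta|)$. Dominated convergence in (1) and (3) completes the proof. ∎

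*Proof of Corollary 1.* In (a), the non-negative function $\tilde d-\bar d$ has integral zero. In (b), local independence makes $\bar d$ the marginal hazard of $N^y$ under $P$. Hence $R^w(T)=P(N^y_T=1)\ge\tilde R(T)$, and Theorem 2 reduces the claim to (a). For (c), apply Theorem 1(b) with $\Phi=D_t$ to the functions $d_t$ and $Z_1$. ∎

The remaining examples use consecutive time *slots* of length one. In each slot, only one process has non-zero intensity. The *bit* of a slot indicates whether that process jumps in it. Put $\kappa=1-e^{-1}$.

**Lemma 2.** *Suppose that $N^x$ is active only in the slot $(s,s+1]$, where it has intensity $B$. Suppose also that $Q[e^{-(D_T-D_s)}\mid\mathcal F_s]=1-cB'$. Here $c>0$ is constant, and $B,B'$ are binary and determined by time $s$. Let $Q^*$ be proportional to $e^{-D_s}dQ$, and put $b=Q^*[B\mid\mathcal F^{\mathcal L}_s]$. Then*
$$\tilde R(T)-R^w(T)=c\kappa\,Q[e^{-D_s}]\;Q^*\!\left[\frac{\operatorname{Cov}^*(B,B'\mid\mathcal F^{\mathcal L}_s)}{1-\kappa b}\right].$$

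*Proof.* We have $e^{-A_T}=1-\kappa B$. Within the slot,
$$\bar a_t=-\partial_t\log Q^*[e^{-(t-s)B}\mid\mathcal F^{\mathcal L}_s],$$
so $e^{-\bar A_T}=1-\kappa b$. By (2),
$$\tilde R(T)-R^w(T)=Q\left[e^{-D_s}(1-cB')\,\frac{\kappa(b-B)}{1-\kappa b}\right].$$
Now condition on $\mathcal F^{\mathcal L}_s$ under $Q^*$. ∎

The covariance of two binary variables is the determinant of their $2\times2$ probability table.

*Proof of Proposition 1.* Let $Z_1,Z_2$ be independent fair bits. In three successive slots, take $d=\varphi(Z_1,Z_2)$, then $a=Z_1$, then $d=Z_2$. Under $Q^*$, the table of $(Z_1,Z_2)$ is proportional to $(e^{-\varphi(i,j)})_{i,j}$. Its determinant is negative, so Lemma 2 gives $R^w(T)>\tilde R(T)$.

For the hidden version, replace the first slot by two. In the first, a hidden process has intensity $\varphi(Z_1,Z_2)$. In the second, $d$ is $\theta$ times the bit of the first. The table is now proportional to $e^{-\varphi}+e^{-\theta}(1-e^{-\varphi})$, whose determinant is negative for large $\theta$. ∎

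## Appendix C. Proof of Theorem 3

*Step 1 (validity).* The upper bound follows from $Q[e^{-D_T}]\ge Q[e^{-A_T-D_T}]=\pi(T)$. The lower bound in (a) is Theorem 2.

For (b), the functions $e^{-A_s-D_s}$ and $e^{-(D_T-D_s)}$ are decreasing. Theorem 1(a) gives
$$Q[e^{-A_s-D_T}]\ge\pi(s)\,Q[e^{-(D_T-D_s)}]\ge\pi(s)\{1-\tilde R(T)\}.$$
Therefore
$$\int_s^Tf_y=Q\Big[\int_s^Td_te^{-A_t-D_t}dt\Big]\le Q\big[e^{-A_s}(e^{-D_s}-e^{-D_T})\big]\le\pi(s)\tilde R(T).$$

*Step 2 (sharpness in (a)).* Put $\bar a=f_x/\pi$, $\bar d=f_y/\pi$ and $\gamma=\bar a+\bar d$. For $\varepsilon\in(0,1]$, take a bit $Z_1$ with mean $\varepsilon$ and a hidden Poisson process of rate $\gamma$. Let $B_t$ indicate that $Z_1=1$ or that this process has jumped before $t$. The system with
$$a_t=B_t\bar a_t/\varepsilon,\qquad d_t=B_t\bar d_t/\varepsilon$$
is non-synergistic.

Let $q_i(t)$ be the probability of being at risk with $B_t=i$. Then $q_0'=-\gamma q_0$ and $q_1'=\gamma q_0-\gamma q_1/\varepsilon$. The solution is $q_0=(1-\varepsilon)\pi$ and $q_1=\varepsilon\pi$, so the system produces $f_x$ and $f_y$. Its interventional risk is
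$$\varepsilon\Big(1-e^{-\int_0^T\bar d/\varepsilon}\Big)+(1-\varepsilon)\int_0^T\gamma(s)\pi(s)\Big(1-e^{-\int_s^T\bar d/\varepsilon}\Big)ds.$$
This is continuous in $\varepsilon$, equals $R^w(T)$ at $\varepsilon=1$, and tends to $1-\pi(T)$ as $\varepsilon\to0$. This proves (a). Together with Step 1, it also shows that $R^\flat\le R^w(T)<1-\pi(T)$.

*Step 3 (sharpness in (b): choosing who would have failed).* Fix $r\in(R^\flat,1-\pi(T))$. For a function $w:[0,T]\to[0,1]$, put
$$r_w=\int_0^T(f_y+wf_x),\qquad h_w(s)=\int_0^s(f_y+wf_x)-r_w\{1-\pi(s)\}.$$
Since $\int_0^Tf_y<r<\int_0^T(f_x+f_y)$, there is $\sigma\in(0,T)$ such that $w=I_{[0,\sigma]}$ gives $r_w=r$. For this $w$,
$$h_w(s)=(1-r)\{1-\pi(s)\}\quad(s\le\sigma),\qquad h_w(s)=r\pi(s)-\int_s^Tf_y\ge(r-R^\flat)\pi(s)\quad(s\ge\sigma).$$

Approximate this indicator, in $L^1$ and uniformly on $[0,\sigma/2]$, by continuously differentiable functions with values in $(0,1)$. Then $h_w$ converges uniformly on $[0,T]$, and $h_w'$ converges uniformly on $[0,\sigma/2]$ to a strictly positive limit. We can therefore fix such a $w$, with $r_w$ as close to $r$ as desired, for which
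$$w(0)>r_w,\qquad h_w(s)\ge cs\ \text{ on }[0,T]\text{ for some }c>0.\tag{6}$$

*Step 4 (the hidden variables).* Put $w_1=w$, $w_0=1-w$ and $q_i=w_if_x/\theta$, where $\theta$ is large. Define a bit $Z_1$ and a time $\tau\in[0,T]\cup\{\infty\}$ by
$$P(Z_1=i,\ \tau\le s)=G_i(s):=q_i(s)+\int_0^s(w_if_x+if_y),\qquad s\in[0,T].$$
Place the remaining mass $\pi(T)-f_x(T)/\theta$ at $(Z_1,\tau)=(0,\infty)$. For large $\theta$, both $G_i$ are increasing and this mass is positive.

The time $\tau$ is stochastically smaller given $Z_1=1$ than given $Z_1=0$ exactly when
$$g(s):=G_1(s)-G_1(T)\{G_0(s)+G_1(s)\}\ge0\quad\text{on }[0,T].$$
We have $G_1(T)=r_w+O(1/\theta)$ and $g(0)=f_x(0)\{w(0)-G_1(T)\}/\theta$. Moreover, $g'=h_w'+O(1/\theta)$ uniformly. By (6), $g\ge0$ for large $\theta$. Using conditional quantiles, we can thus write $\tau$ as a decreasing function of $(Z_1,Z_2)$, where $Z_2$ is uniform and independent of $Z_1$.

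*Step 5 (the system).* Take the bounded, increasing intensities
$$a_t=\theta\,I(\tau\le t),\qquad d_t=\theta\,Z_1I(\tau\le t)\,\frac{f_y(t)}{w(t)f_x(t)}.$$
The probability of being at risk with $Z_1=i$ and $\tau\le t$ solves
$$q'=G_i'-\theta\{1+if_y/(wf_x)\}\,q,\qquad q(0)=G_i(0).$$
Substitution shows that the solution is $q_i$. The observed sub-densities are therefore $\theta(q_0+q_1)=f_x$ and $\theta q_1f_y/(wf_x)=f_y$. Finally,
$$\tilde R(T)=\int_{[0,T]}\Big\{1-\exp\Big(-\theta\int_s^T\frac{f_y}{wf_x}\Big)\Big\}\,dG_1(s)\longrightarrow r_w\quad(\theta\to\infty),$$
because the atom of $G_1$ at zero vanishes and its density converges uniformly to $f_y+wf_x$. Hence $r$ lies in the closure of the attainable values. ∎

## Appendix D. Proof of Theorem 4

*Step 1 (a factorisation).* Hidden nodes that lie in no $H(v)$ have no descendant in $\mathcal L\cup\{x,y\}$ and can be deleted. For a district $\Delta$, put $H(\Delta)=\bigcup_{v\in\Delta}H(v)$. These sets are pairwise disjoint, and $H(\Delta)$ contains all hidden parents of nodes in $H(\Delta)\cup\Delta$. Let $H_0\subseteq H(x)$ consist of the remaining hidden nodes. It follows that:

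- children of nodes in $H_0$ lie in $H_0\cup\{x\}$;
- children of nodes in $H(\Delta)$ lie in $H(\Delta)\cup\Delta\cup H_0\cup\{x\}$;
- if no $v\in\Delta$ has $x\leftrightarrow v$, the latter children lie in $H(\Delta)\cup\Delta$.

Let $\xi^1$ be the history of the sets $H(\Delta)$ for which $\Delta$ is relevant but not exposed. Let $\xi^2$ be the rest of the hidden history. Under $Q$, the likelihood up to time $s$ has one factor per node, and no factor involves both $\xi^1$ and $\xi^2$. Hence
$$\xi^1\text{ and }\xi^2\text{ up to time }s\text{ are independent given }\mathcal F^{\mathcal L}_s.\tag{7}$$
Moreover, $a$ is a function of $(\xi^2,\ell)$. At a fixed time $s$, conditioning on $\mathcal F^{\mathcal L}_s$ or on $\mathcal F^{\mathcal L}_{s-}$ is almost surely the same.

*Step 2 (case (i)).* Here $d$ is a function of $(\xi^1,\ell)$. By (7), the factor $e^{-D_s}$ cancels in the definition of $\bar a_s$. Thus $Q[(\bar a_s-a_s)e^{-A_s}\mid\mathcal F^{\mathcal L}_s]=0$.

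The ancestors of $y$ evolve autonomously under $Q$. Every hidden ancestor belongs to $\xi^1$, as one sees by following a path towards $y$ up to its first non-hidden node. So $M_s=Q[e^{-D_t}\mid\mathcal F_s]$ is a function of $(\xi^1,\ell)$ up to $s$. Using (7) again,
$$\tilde R(t)-R^w(t)=Q[(e^{\bar A_t-A_t}-1)e^{-D_t}]=\int_0^tQ[(\bar a_s-a_s)e^{\bar A_s-A_s}M_s]\,ds=0.$$

*Step 3 (the inequality in case (ii)).* Now both $a$ and $d$ are functions of $(\xi^2,\ell)$. Put $H=H(y)\cup H_0$, and let $\omega$ be the complete history of the covariates and of the hidden nodes outside $H$. None of these nodes has a parent in $H$. Given $\omega$, the nodes $H\cup\{x,y\}$ therefore form a non-synergistic system without covariates.

Let $\tilde d_s$ be the hazard (3) of that system, and put $\tilde D_t=\int_0^t\tilde d_s\,ds$. Since $H(y)$ contains all its own hidden parents, $\tilde d_s$ depends only on the past of covariates that are ancestors of $y$. Theorem 2 gives
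$$Q[d_se^{-A_s-D_s}\mid\omega]\le\tilde d_s\,Q[e^{-A_s-D_s}\mid\omega].$$
Averaging given $\mathcal F^{\mathcal L}_s$ yields $\bar d_s\le\tilde d_s$. We also have $1-\tilde R(t)=Q[e^{-\tilde D_t}]$.

Put
$$Y_s=e^{\bar A_s-A_s-D_s+\tilde D_s},\qquad M_s=Q[e^{-\tilde D_t}\mid\mathcal F_s].$$
Covariates that are ancestors of $y$ lie in relevant districts that are not exposed. As in Step 2, $M_s$ is therefore a function of $(\xi^1,\ell)$ up to $s$. Since $1-R^w(t)=Q[Y_te^{-\tilde D_t}]$,
$$\tilde R(t)-R^w(t)=\int_0^tQ[(\bar a_s-a_s-d_s+\tilde d_s)Y_sM_s]\,ds.$$
By (7), we may replace $M_s$ by $\bar M_s=Q[M_s\mid\mathcal F^{\mathcal L}_s]$. By (1), we may then replace $a_s,d_s$ by $\bar a_s,\bar d_s$. The integrand becomes $Q[(\tilde d_s-\bar d_s)Y_s\bar M_s]\ge0$.

*Step 4 (a system for each walk).* An exposed district $\Delta$ admits a walk
$$x=v_0\leftrightarrow v_1\leftrightarrow\dots\leftrightarrow v_k,$$
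where $v_1,\dots,v_k\in\Delta$, repeats are allowed, and $v_k$ is $y$ or an ancestor of $y$. Let $n$ be the number of indices $1\le j<k$ with $v_j\in\mathcal L$. We construct a system in which $\tilde R(T)-R^w(T)$ is non-zero with sign $(-1)^n$.

After rescaling time, we may use any finite number of unit slots. To *copy* a bit along an edge, give the child a new slot with intensity equal to that bit. The slots come in four groups.

1. For each $j=1,\dots,k$, choose $u_j\in H(v_{j-1})\cap H(v_j)$ and give it a new slot with intensity one. Copy the resulting bit along hidden paths to a parent of $v_{j-1}$ and to a parent of $v_j$. Call the bits obtained $B_j^-$ and $B_j^+$; either is the original bit if no copying is needed. These pairs are independent, and their probability tables $p_j$ have positive determinants.
2. For each $j<k$, give $v_j$ a slot. Its intensity is $B_j^++B_{j+1}^-$ if $v_j\in\mathcal L$, and $\max(B_j^+,B_{j+1}^-)$ if $v_j=y$.
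3. Give $x$ a slot with intensity $B_1^-$.
4. Copy $B_k^+$ to $v_k$ and, if $v_k\ne y$, onwards along a directed path to $y$.

This is a system on $G$, and all its intensities are increasing and submodular in $(\xi,\ell)$. Lemma 2 applies with $B=B_1^-$, $B'=B_k^+$, and $c$ a power of $\kappa$.

Under $Q^*$, given the covariate history before the slot of $x$, the table of $(B,B')$ is proportional to the matrix product $p_1\psi_1p_2\cdots\psi_{k-1}p_k$. Here, for $i,i'\in\{0,1\}$,
$$\psi_j(i,i')=\begin{cases}e^{-\max(i,i')}&\text{if }v_j=y,\\ (i+i')^{m_j}e^{-i-i'}&\text{if }v_j\in\mathcal L,\end{cases}$$
where $m_j$ is the number of jumps in the $j$th slot of group 2, and $0^0=1$.

In the first case, $\det\psi_j=e^{-1}-e^{-2}>0$. In the second, $\det\psi_j=0$ if $m_j=0$, and $\det\psi_j=-e^{-2}$ otherwise. The conditional covariance therefore vanishes unless every covariate slot in group 2 contains a jump. That event has positive probability, and on it the covariance has sign $(-1)^n$. Lemma 2 gives the claimed sign.

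*Step 5 (choosing the walk).* In case (ii), the walk $x\leftrightarrow y$ has $n=0$ and gives strict under-estimation.

In case (iii), choose a walk that visits a covariate $l$. This covariate has a hidden parent, so $l\leftrightarrow l$. Repeating $l$ once increases $n$ by one, and both signs occur.

For the final statement, use the walk $x\leftrightarrow y\leftrightarrow y$, and replace the maximum in group 2 by the product $B_1^+B_2^-$. The system remains excitatory, but now $\det\psi_1=e^{-1}-1<0$. Hence $R^w(T)>\tilde R(T)$. ∎
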